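\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Level repulsion and off-diagonal entries of the Wigner $K$-matrix with absorption: monotonicity and the extremal spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the distribution of an off-diagonal entry $\K_{ab}$ of the Wigner reaction matrix depends on the level statistics, for Gaussian channel couplings and uniform absorption. For complex couplings we prove two statements about its characteristic function, valid at every nonzero argument and every absorption. It strictly decreases with the repulsion parameter $\beta$ of $\Sine_\beta$ levels. Among all stationary spectra of given density it is smallest exactly for equally spaced levels, and this extends to whole off-diagonal blocks. We also prove that at any positive absorption $|\K_{ab}|^2$ is larger in convex order for the GOE than for the GUE. The monotonicity comes from an inequality for the circular $\beta$-ensemble of any size: if $\chi$ is its characteristic polynomial, then $\log|\chi(z)/\chi(z')|$ is non-increasing in $\beta$ in convex order.
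\end{abstract}

\section{Introduction}

Waves sent into a cavity through a few antennas come out with amplitudes that vary irregularly with frequency. In the Heidelberg description of these fluctuations \cite{VWZ,FS26}, the closed cavity is an $N\times N$ self-adjoint matrix $\mathbf H_N$ and the antennas are the columns of an $N\times M$ matrix $\mathbf W$. The scattering matrix is
\begin{equation}\label{SK}
\mathbf S=\frac{\mathbf 1-i\K}{\mathbf 1+i\K},\qquad
\K=\mathbf W^\dagger\,\frac{1}{\lambda+i\alpha/N-\mathbf H_N}\,\mathbf W ,
\end{equation}
where $\alpha\ge0$ accounts for uniform absorption. The Wigner reaction matrix $\K$ is, up to normalization, the impedance measured in microwave experiments \cite{Hem}. An off-diagonal entry $\K_{ab}$ is the response at one antenna to a source at another.

For a chaotic cavity $\mathbf H_N$ is drawn from the Gaussian Orthogonal or Unitary Ensemble (GOE, GUE), according to whether time-reversal invariance is preserved or broken. The diagonal entries of $\K$ are then well understood \cite{FSS}. For off-diagonal entries, Rozhkov, Fyodorov and Weaver found the GUE distribution of $|\K_{ab}|^2$ and its GOE variance \cite{RFW}, and Fyodorov and Nock treated the lossless GOE \cite{FN}. Belga Fedeli and Fyodorov \cite{BF} wrote the characteristic function of $\K_{ab}$ at any absorption as an averaged ratio of characteristic polynomials. They evaluated it for the GUE, and for the GOE they obtained the real and imaginary parts separately.

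The first step of \cite{BF} uses only that the couplings are Gaussian, so it applies to any spectrum. This suggests a question: \emph{does stronger level repulsion move the whole distribution of $\K_{ab}$ in a definite direction, and how far can any spectrum move it?} The question is particular to off-diagonal entries in the lossless case, where a diagonal entry is Cauchy distributed whether the levels repel or not \cite{AW}. With absorption, the mean of $|\K_{ab}|^2$ is also blind to level correlations. Its variance involves the two-point function, and it has long been known in acoustics that repelling levels give a smaller variance than Poisson levels \cite{Lyon,Weaver}.

The full distribution involves correlations of all orders, and we know of no comparison result for it. Ratios of characteristic polynomials can be averaged explicitly for $\beta=1,2,4$ \cite{BS}. The formula of \cite{VV22} for general $\beta$ needs all denominators in one half-plane, which is not the case here. Nor does repulsion reduce all spectral fluctuations: for the $n$ points $\zeta_j$ of the circular $\beta$-ensemble, $\E|\sum_j\zeta_j^n|^2$ equals $n$ at $\beta=0$ and tends to $n^2$ as $\beta\to\infty$.

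In this paper we answer the question for complex couplings without evaluating any average. We first show that the characteristic function decreases strictly along the whole family from Poisson levels, through the three Dyson classes, to the equally spaced (``picket fence'') spectrum. We then show that no stationary spectrum goes below the picket fence. Finally we turn to real couplings, compare the two cases studied in \cite{BF} with each other, and show by an example that the picket fence is then no longer extremal for $\Re\K_{ab}$.

\section{Discussion of the main results}

We work directly at $N=\infty$, in units of the mean level spacing. A \emph{spectrum} is a stationary point process $\Lambda=\{\lambda_j\}$ on $\mathbb R$ of intensity one, with multiple levels allowed. The channel amplitudes $w_{a,j}$ are independent standard Gaussians, all complex or all real, with $\E|w_{a,j}|^2=1$. They are independent of $\Lambda$. For $\alpha\ge0$ and $a\ne b$ we put
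\begin{equation}\label{defK}
\K_{ab}=\sum_j\frac{w_{a,j}^*\,w_{b,j}}{i\alpha-\lambda_j},\qquad
V=\sum_j\frac{|w_{a,j}|^2}{\lambda_j^2+\alpha^2}.
\end{equation}
Both series converge almost surely, because $\sum_j(\lambda_j^2+\alpha^2)^{-1}$ does. For $\alpha>0$, the quantity $\alpha V$ is the dissipative part $-\Im\K_{aa}$.

For $0<\beta<\infty$ we write $\Sine_\beta$ for the bulk limit of the Gaussian $\beta$-ensemble \cite{VV09}, scaled to intensity one. We let $\Sine_0$ be the Poisson process, and $\Sine_\infty$ the picket fence, that is, $\mathbb Z$ with a uniform random shift. The GOE case of \cite{BF} is $\Sine_1$ with real amplitudes, and the GUE case is $\Sine_2$ with complex ones. Indeed, the unfolded levels converge to these processes, and levels beyond a distance $\ell$ contribute $O(1/\ell)$ to the mean square of $\K_{ab}$. To recover the normalization of \cite{BF}, multiply $\alpha$ and the Fourier variable $q$ below by the semicircle density $\rho(\lambda)$.

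We write $X\succeq Y$ for the \emph{convex order}: $\E\varphi(X)\ge\E\varphi(Y)$ for every convex $\varphi$. For integrable variables with equal means it suffices to check $\varphi(x)=(c-x)_+$ for all real $c$, or equivalently $\max(x,c)$ or $|x-c|$ \cite{SS}.

\subsection{Systems with broken time-reversal invariance}

Let the amplitudes be complex. Given $\Lambda$ and the $w_{a,j}$, the entry $\K_{ab}$ is a circular Gaussian of variance $V$. With $\omega=\sqrt{\alpha^2+|q|^2/4}$ we therefore have, as in \cite{BF},
\begin{equation}\label{Rdef}
\R(q):=\E\,e^{i\Re(q^*\K_{ab})}=\E\,e^{-|q|^2V/4}
=\E\prod_j\frac{\lambda_j^2+\alpha^2}{\lambda_j^2+\omega^2}
=\E\exp\Big(-2\pi\int_\alpha^\omega L_y\,dy\Big).
\end{equation}
Here $L_y$ is the level density smoothed with a Lorentzian of width $y$:
\[
L_y=\sum_jP_y(\lambda_j),\qquad P_y(x)=\frac1\pi\frac{y}{x^2+y^2},\qquad \E L_y=1 .
\]
For $\alpha>0$, Jensen's inequality shows that $\R$ lies above the Gaussian characteristic function $e^{-\pi|q|^2/(4\alpha)}$ with the same variance. A smaller $\R$ thus means a distribution closer to the Gaussian.

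\subsubsection{Dependence on level repulsion}

Denote by $\R_\beta$ the function (\ref{Rdef}) for $\Lambda=\Sine_\beta$.

\medskip\noindent
\textbf{Proposition 1.} \emph{Let $0\le\beta<\beta'\le\infty$. For all $0\le\alpha<\omega$,}
\begin{equation}\label{cxbeta}
\int_\alpha^\omega L_y(\Sine_\beta)\,dy\ \succeq\ \int_\alpha^\omega L_y(\Sine_{\beta'})\,dy ,
\end{equation}
\emph{and the two sides have different distributions. For complex amplitudes, every $\alpha\ge0$ and every $q\neq0$,}
\begin{equation}\label{mono}
\R_\beta(q)>\R_{\beta'}(q).
\end{equation}

Three members of this family are elementary. The middle one below is the formula of \cite{BF}, understood as a limit when $\alpha=0$:
\begin{gather*}
\R_0=e^{-\pi(\omega^2-\alpha^2)/\omega},\qquad
\R_2=e^{-2\pi(\omega-\alpha)}\Big(1+\frac{(\omega-\alpha)^2(1-e^{-4\pi\alpha})}{4\alpha\omega}\Big),\\
\R_\infty=\frac{\cosh2\pi\alpha-e^{-2\pi\omega}}{\sinh2\pi\omega}.
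\end{gather*}

The order (\ref{cxbeta}) is the limit of a more general fact about finitely many levels. The circular $\beta$-ensemble consists of $n$ points $\zeta_j$ on the unit circle $\T$, with joint density proportional to $\prod_{j<k}|\zeta_j-\zeta_k|^\beta$. Put $\chi(z)=\prod_j(1-z\zeta_j^*)$.

\medskip\noindent
\textbf{Proposition 2.} \emph{Fix $n\ge1$.}

\emph{(a) For every complex linear functional $\mathcal L$ on polynomials of degree at most $n$, the average $\E\log|\mathcal L(\chi)|\in[-\infty,\infty)$ is non-increasing in $\beta\in(0,\infty)$.}

\emph{(b) For all $z,z'\in\mathbb C$, the variable $\log|\chi(z)/\chi(z')|$ is non-increasing in $\beta\in[0,\infty)$ in convex order. In particular $\E|\chi(z)/\chi(z')|^p\in(0,\infty]$ is non-increasing in $\beta$ for every real $p$.}

\medskip\noindent
{\bf Note 1.} Let $z,z'\in\T$ and $p_k=\sum_j\zeta_j^k$. The variance of $\log|\chi(z)/\chi(z')|$ is $\frac12\sum_{k\ge1}k^{-2}|z^k-z'^k|^2\,\E|p_k|^2$. This is $\pi^2$ times the variance of the number of points between $z$ and $z'$. So the number variance of every arc is non-increasing in $\beta$, although the individual terms $\E|p_k|^2$ need not be.

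\subsubsection{Arbitrary spectra and several channels}

Let $A$ and $B$ be disjoint finite sets of channels, and let $\K_{AB}$ be the corresponding block of $\K$. For a complex $|A|\times|B|$ matrix $\mathbf Q$ with singular values $s_k$, put $\omega_k=\sqrt{\alpha^2+s_k^2/4}$. By unitary invariance of the amplitudes we may take $\mathbf Q$ diagonal. The entries of $\K$ that then appear are independent given $\Lambda$, so
\begin{equation}\label{Rblock}
\R(\mathbf Q):=\E\,e^{i\Re\Tr\mathbf Q^\dagger\K_{AB}}=\E\exp\Big(-2\pi\sum_k\int_\alpha^{\omega_k}L_y\,dy\Big).
\end{equation}
The exponent has the form $-X_\eta$, where $X_\eta=\int L_y\,\eta(dy)$ for a positive measure $\eta$.

\medskip\noindent
\textbf{Proposition 3.} \emph{For every spectrum $\Lambda$ and every finite positive measure $\eta$ on $(0,\infty)$,}
\begin{equation}\label{cxpf}
X_\eta(\Lambda)\succeq X_\eta(\Sine_\infty).
\end{equation}
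\emph{For complex amplitudes, every $\alpha\ge0$ and every $\mathbf Q$,}
\begin{equation}\label{bound}
\R(\mathbf Q)\ \ge\ \int_0^1\prod_k\frac{\cosh2\pi\alpha-\cos2\pi x}{\cosh2\pi\omega_k-\cos2\pi x}\,dx .
\end{equation}
\emph{The picket fence gives equality. If equality holds for a single $\alpha$ and a single $\mathbf Q\ne0$, then $\Lambda$ is the picket fence.}

\medskip\noindent
{\bf Note 2.} The function $e^{-s|\K_{ab}|^2}$ is a Gaussian average over $q$ of $e^{i\Re(q^*\K_{ab})}$. Hence the mean of every completely monotone function of the intensity $|\K_{ab}|^2$ is non-increasing in $\beta$, and is smallest for the picket fence. The opposite holds for $\E\log(1+s|\K_{ab}|^2)$ with $s>0$.

For a concrete case take $\alpha=0$. Poisson levels give $\R_0=e^{-\pi\omega}$ and $\E\log|\K_{ab}|^2=\log\pi^2$. Frullani's integral for $\log V$ then gives, for any spectrum,
\[
\E\log|\K_{ab}|^2=\log\pi^2+2\int_0^\infty\big(e^{-\pi\omega}-\R\big)\frac{d\omega}{\omega}.
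\]
The typical intensity $\exp\E\log|\K_{ab}|^2$ is therefore $\pi^2\approx9.87$ for Poisson levels and $4\pi^2/e\approx14.52$ for the GUE. No spectrum exceeds the picket fence value, which is $16$.

\medskip\noindent
{\bf Note 3.} Equally spaced points solve several related extremal problems. For periodic spectra, the inequality between the second moments in (\ref{cxpf}) is a case of the universal optimality theorem of Cohn and Kumar \cite{CK}. Hardin, Kendall and Saff \cite{HKS} showed that equal spacing maximizes the minimum of a sum of convex decreasing kernels, a class which does not contain Lorentzians. Gaussian kernels are studied in \cite{FSt}.

The closest work is Bezrukov's recent proof of Chui's conjecture \cite{Bez}, which shows that equal spacing minimizes the $L^1$ norm, and more general integral means, of a sum of Cauchy kernels in the disc. Such a sum corresponds to one width $y$ at each point, and we make no claim of novelty for (\ref{cxpf}) with a single width. Formula (\ref{Rblock}) needs all widths at once, and convex order is not preserved under addition of dependent variables. Our derivation rests on finding one test event that works for every $y$.

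\subsection{Systems with preserved time-reversal invariance}

Restoring time-reversal invariance changes both the level repulsion and the law of the amplitudes. To follow both changes, let $\Lambda=\Sine_\beta$ and let $g_j$ be independent Gamma variables of shape $\beta/2$ and mean one. Put
\[
V_\beta=\sum_j\frac{g_j}{\lambda_j^2+\alpha^2}.
\]
Then $V_1$ and $V_2$ are the variable $V$ of (\ref{defK}) for the GOE and the GUE.

\medskip\noindent
\textbf{Proposition 4.} \emph{Let $\alpha>0$. Then $V_\beta\succeq V_{\beta'}$ whenever $0<\beta<\beta'<\infty$. Moreover, at equal absorption,}
\begin{equation}\label{goegue}
|\K_{ab}|^2_{\rm GOE}\ \succeq\ |\K_{ab}|^2_{\rm GUE}.
\end{equation}

Thus breaking time-reversal invariance cannot increase the mean of any convex function of the transmitted intensity.

\medskip\noindent
{\bf Note 4.} Take real amplitudes and three distinct channels $a,b,c$. The characteristic function of $\K_{ab}+i\K_{ac}$ is $\E\exp(-\pi\int_\alpha^{\omega}L_y\,dy)$, now with $\omega=\sqrt{\alpha^2+|q|^2}$. At $\alpha=0$ and real $q$, the same expression is the characteristic function of the real entry $\K_{ab}$ studied in \cite{FN}. By (\ref{cxbeta}) and (\ref{cxpf}), both functions are non-increasing in $\beta$ and are minimized over all spectra by the picket fence.

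\medskip\noindent
{\bf Note 5.} With real amplitudes $\K_{ab}$ is not rotationally invariant \cite{BF}, and this matters here. Appendix B gives a spectrum for which the characteristic function of $\Re\K_{ab}$, at $\alpha=1/\pi$ and small argument, lies below that of the picket fence. We do not know whether the picket fence is extremal for $\Im\K_{ab}$ with real amplitudes. We also do not know whether (\ref{mono}) extends to matrices $\mathbf Q$ of rank two or more.

\section{Derivations of the main results}

Throughout, $m$ is the uniform probability measure on $\T$.

\subsection{Monotonicity for circular ensembles}\label{sec:circ}

We use the model of Killip and Nenciu \cite[Theorem 1 and Proposition 4.2]{KN}. For $\beta>0$ let $a_0,\dots,a_{n-1}$ be independent and rotationally invariant, with $|a_{n-1}|=1$ and
\begin{equation}\label{verb}
\mathrm{Prob}(|a_k|^2>s)=(1-s)^{\beta(n-k-1)/2},\qquad 0\le s\le1,\quad k\le n-2 .
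\end{equation}
Their result is that the probability measure on $\T$ with Verblunsky coefficients $a_k$ is $\sum_jd_j\delta_{\zeta_j}$, where the $\zeta_j$ form the circular $\beta$-ensemble and $(d_j)$ is an independent Dirichlet$(\beta/2,\dots,\beta/2)$ vector.

Define a row of two polynomials by
\[
\varrho=(\varrho_1,\varrho_2)=(0,1)\,T_{n-1}\cdots T_0,\qquad
T_k=\begin{pmatrix}z&-a_k^*\\-a_kz&1\end{pmatrix}.
\]
The Szeg\H{o} recursion and the Schur algorithm \cite{Simon} give, respectively,
\begin{equation}\label{chiF}
\chi=\varrho_1+\varrho_2,\qquad
F(z):=\sum_jd_j\frac{\zeta_j+z}{\zeta_j-z}=\frac{\varrho_2-\varrho_1}{\varrho_1+\varrho_2}.
\end{equation}

\noindent
\textbf{Lemma 1.} \emph{For any complex $A,B,D$, the integral $\int\log|A-sBu+Du^2|\,dm(u)$ is non-decreasing in $s\ge0$.}

\smallskip\noindent
\emph{Proof.} Let $t_1,t_2$ be the roots of $t^2-sBt+AD$, with $|t_1|\ge|t_2|$. If $D\ne0$, the polynomial in $u$ has the roots $t_1/D$ and $t_2/D$. By Jensen's formula the integral equals $\log\max(|D|,|t_1|,|A|)$, and this is also its value when $D=0$. The parallelogram law for $\sqrt{t_1}$ and $\sqrt{t_2}$ gives
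\[
2(|t_1|+|t_2|)=\big|sB+2\sqrt{AD}\big|+\big|sB-2\sqrt{AD}\big| .
\]
The right side is even and convex in $s$, so it is non-decreasing for $s\ge0$. The product $|t_1||t_2|=|AD|$ is fixed, so $|t_1|$ is non-decreasing too. \hfill$\square$

\medskip\noindent
\textbf{Lemma 2.} \emph{For every complex linear functional $\mathcal L$ on pairs of polynomials of degree at most $n$, the average $\E\log|\mathcal L(\varrho)|$ is non-increasing in $\beta>0$.}

\smallskip\noindent
\emph{Proof.} The variable $\log|\mathcal L(\varrho)|$ is bounded above, so we may average in any order. By (\ref{verb}) the independent moduli $|a_k|$ decrease stochastically with $\beta$. It is therefore enough to fix all the moduli and show that the average over the phases is non-decreasing in $s=|a_k|$, for each $k\le n-2$.

Put $(\ell_1,\ell_2)=(0,1)T_{n-1}\cdots T_{k+1}$, and let $M_1,M_2$ be the rows of $T_{k-1}\cdots T_0$. Then
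\[
\varrho=\ell_2M_2-\big(a_kz\ell_2M_1+a_k^*\ell_1M_2\big)+z\ell_1M_1 .
\]
For $u\in\T$ make the substitution
\[
a_k\to ua_k,\qquad a_j\to u^2a_j\quad(j>k),
\]
which preserves the joint law of the phases. It replaces each $T_j$ with $j>k$ by $\mathrm{diag}(u^{-2},1)\,T_j\,\mathrm{diag}(u^2,1)$, and hence $(\ell_1,\ell_2)$ by $(u^2\ell_1,\ell_2)$. The row $\varrho$ becomes
\[
\ell_2M_2-u\big(a_kz\ell_2M_1+a_k^*\ell_1M_2\big)+u^2z\ell_1M_1 .
\]
So $\mathcal L(\varrho)$ becomes $A-sBu+Du^2$, where $A,B,D$ depend on neither $s$ nor $u$. Average over $u$ first and apply Lemma 1. \hfill$\square$

\medskip
Proposition 2(a) is a special case of Lemma 2. For part (b) we may assume $|z|,|z'|\le1$, since $|\chi(z)|=|z|^n|\chi(1/z^*)|$. Each $\zeta_j$ is uniform on $\T$, so $\log|\chi(z)|$ and $\log|\chi(z')|$ are integrable with mean zero. Put $Y=\log|\chi(z)/\chi(z')|$. Jensen's formula gives
\[
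\E\max(Y,c)=\E\log\max\big(|\chi(z)|,e^c|\chi(z')|\big)=\int\E\log\big|\chi(z)-e^cu\,\chi(z')\big|\,dm(u).
\]
By part (a) this is non-increasing in $\beta>0$, while $\E Y=0$. As $\beta\to0$ the joint density of the points converges boundedly to the uniform one, which covers $\beta=0$. This proves Proposition 2.

We record a second consequence of Lemma 2. Fix $|z|<1$. Then $F(z)$ is bounded and $\E F(z)=1$. By (\ref{chiF}), for every $\kappa\in\mathbb C$,
\[
\E\log|F(z)-\kappa|=\E\log\big|(1-\kappa)\varrho_2(z)-(1+\kappa)\varrho_1(z)\big|
\]
is non-increasing in $\beta$. Now use
\[
\pi|\Re w|=\lim_{R\to\infty}\int_{-R}^R\big(\log|w-it|-\log|t|\big)\,dt ,
\]
which holds uniformly for bounded $w$, with $w=F(z)-c$ and $c$ real. It shows that $\E|\Re F(z)-c|$ is non-increasing in $\beta$. Hence
\begin{equation}\label{ReF}
\Re F(z)\ \text{is non-increasing in $\beta>0$ in convex order.}
\end{equation}

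\subsection{Passage to the bulk limit}\label{sec:limit}

To $\zeta_1,\dots,\zeta_n\in\T$ we attach the $n$-periodic set of levels $\lambda$ with $e^{2\pi i\lambda/n}\in\{\zeta_j\}$. Write
\[
\Pc_r(u)=\frac{1-r^2}{|1-ru|^2},\qquad r(y)=e^{-2\pi y/n}.
\]
Poisson summation gives the first of the identities
\begin{equation}\label{period}
L_y=\frac1n\sum_{j=1}^n\Pc_{r(y)}(\zeta_j),\qquad
2\pi\int_\alpha^\omega L_y\,dy=2\pi(\omega-\alpha)+2\log\Big|\frac{\chi(r(\omega))}{\chi(r(\alpha))}\Big| .
\end{equation}
The second follows from $\frac{d}{dy}\log|1-r(y)\zeta^*|^2=\frac{2\pi}{n}(\Pc_{r(y)}(\zeta)-1)$.

For the circular $\beta$-ensemble these levels form a spectrum $\Lambda_{\beta,n}$. It converges in distribution to $\Sine_\beta$ as $n\to\infty$. For $\beta>0$ the limit exists by \cite{KS} and is identified in \cite{Nak,VV17}. For $\beta=0$ this is the Poisson limit theorem.

Let $f\ge0$ be integrable. In any spectrum, replacing $f$ by a continuous, compactly supported $\tilde f\ge0$ changes $\sum_jf(\lambda_j)$ by at most $\|f-\tilde f\|_1$ in mean. Hence $\sum_jf(\lambda_j)$ converges in distribution as $n\to\infty$. Its mean is always $\int f$, and $(c-x)_+$ is bounded and continuous on $x\ge0$. So convex order between two such sums passes to the limit. Taking $f=\int_\alpha^\omega P_y\,dy$, we obtain (\ref{cxbeta}) for $\beta'<\infty$ from Proposition 2(b) and (\ref{period}). The case $\beta'=\infty$ is contained in (\ref{cxpf}), which is proved in Section \ref{sec:pf}.

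As $\omega\downarrow\alpha>0$, the function $f/(\omega-\alpha)$ tends to $P_\alpha$ in $L^1$. Therefore
\begin{equation}\label{Ly}
\text{each $L_y$ is non-increasing in $\beta$ in convex order, for $\Lambda_{\beta,n}$ and for $\Sine_\beta$.}
\end{equation}

We now prove Proposition 4. Write $d_j=g_j/(n\bar g)$, where $g_1,\dots,g_n$ are independent Gamma variables of shape $\beta/2$ and mean one, and $\bar g$ is their average. Repeating these weights periodically, we have
\[
\Re F(r(\alpha))=\frac1{\bar g}\sum_{\lambda_j\in\Lambda_{\beta,n}}g_jP_\alpha(\lambda_j).
\]
Here $\bar g\to1$ in probability. The approximation argument above applies to the weighted sum, because the weights have mean one and are independent on any fixed compact set once $n$ is large. Thus $\Re F(r(\alpha))$ converges in distribution to $\alpha V_\beta/\pi$, and both have mean one. Then (\ref{ReF}) gives $V_\beta\succeq V_{\beta'}$.

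For the GOE, given $\Lambda$ and the $w_{a,j}$, the pair $(\Re\K_{ab},\Im\K_{ab})$ is a centred Gaussian vector whose covariance matrix has trace $V_1$. So $|\K_{ab}|^2$ is distributed as $V_1(\theta\xi_1^2+(1-\theta)\xi_2^2)$, where $\theta\in[0,1]$ and $\xi_1,\xi_2$ are independent standard real Gaussians, independent of $(V_1,\theta)$. Exchanging $\xi_1$ and $\xi_2$ does not change this law. The average of the two versions is $V_1\mathcal E$, where $\mathcal E=(\xi_1^2+\xi_2^2)/2$ is a standard exponential variable. By convexity, and then by conditioning on $\mathcal E$,
\[
|\K_{ab}|^2_{\rm GOE}\succeq V_1\mathcal E\succeq V_2\mathcal E .
\]
The last variable is distributed as $|\K_{ab}|^2_{\rm GUE}$. This proves Proposition 4.

\subsection{Derivation of eq.\ (\ref{cxpf})}\label{sec:pf}

We treat here a fixed $n$-periodic set of $n$ levels per period, with a uniform random shift. Appendix A deduces the general case. By continuity we may assume that $\zeta_1,\dots,\zeta_n$ are distinct. By (\ref{period}), $X_\eta$ is the function
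\[
X(z)=\int\frac1n\sum_j\Pc_{r(y)}(z\zeta_j^*)\,\eta(dy)
\]
of a uniform point $z\in\T$. For the $n$-th roots of unity it equals $X_0(z^n)$, where $X_0(w)=\int\Pc_{r(y)^n}(w)\,\eta(dy)$ is a decreasing function of $|\arg w|$.

Define a rational function $\Theta$ by
\begin{equation}\label{Theta}
\frac1{1-\Theta(z)}=\frac1n\sum_j\frac{\zeta_j}{\zeta_j-z}.
\end{equation}
The right side has real part greater than $1/2$ in the disc and equal to $1/2$ on $\T$. So $\Theta$ is a Blaschke product of degree $n$, with $\Theta(0)=0$ and $\Theta(\zeta_j)=1$. In particular $\Theta$ preserves $m$, which is the circular form of the Cauchy law in \cite{AW}. For the roots of unity $\Theta(z)=z^n$.

Our test event is $\Theta(z)\in I$, where $I=\{e^{i\phi}:\gamma<\phi<2\pi-\gamma\}$ and $0<\gamma<\pi$.

\medskip\noindent
\textbf{Lemma 3.} \emph{For every such arc $I$ and every $0<r<1$,}
\begin{equation}\label{key}
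\int\mathbf 1_I(\Theta(z))\,\frac1n\sum_j\Pc_r(z\zeta_j^*)\,dm(z)\le\int_I\Pc_{r^n}\,dm .
\end{equation}

\noindent
\emph{Proof.} Put $\nu(u)=\frac1n\sum_j\mathbf 1_I(\Theta(u\zeta_j))$. This function takes values in $[0,1]$ and vanishes near $u=1$. For the roots of unity it equals $\nu_0(u)=\mathbf 1_I(u^n)$. The claim is that $\int\Pc_r(\nu-\nu_0)\,dm\le0$. We study the finite signed measure
\[
d\sigma(u)=\frac{\nu(u)-\nu_0(u)}{|1-u|^2}\,dm(u).
\]

\emph{Step 1: a formula in terms of eigenvectors.} We use the rank-one perturbations of Clark \cite{Clark}. Let
\[
U=\mathrm{diag}(\zeta_j),\qquad v=n^{-1/2}(1,\dots,1)^T,\qquad U_w=U\big(\mathbf 1+(w-1)vv^\dagger\big).
\]
The matrix $U_w$ is a contraction for $|w|\le1$ and is unitary for $|w|=1$. For $w\in I$, let $z_1,\dots,z_n\in\T$ be the distinct solutions of $\Theta(z)=w$. By (\ref{Theta}), the vector with components $\zeta_j/(z_l-\zeta_j)$ is an eigenvector of $U_w$ with eigenvalue $z_l$. Differentiating (\ref{Theta}) gives $n|\Theta'(z_l)|=|1-w|^2\sum_j|z_l-\zeta_j|^{-2}$. The normalized eigenvectors $\psi_l$ therefore satisfy
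\[
|\psi_l(j)|^2=\frac{|1-w|^2}{n\,|\Theta'(z_l)|\,|z_l-\zeta_j|^2}.
\]
For any continuous $g$, the change of variable $w=\Theta(z)$ now gives
\begin{equation}\label{change}
\int\frac{\nu(u)g(u)}{|1-u|^2}\,dm(u)=\int_I\ \sum_{j,l}|\psi_l(j)|^2g(z_l\zeta_j^*)\ \frac{dm(w)}{|1-w|^2}.
\end{equation}
For $g=1$ the double sum equals $n$ for every configuration. Hence
\begin{equation}\label{mass}
\int d\sigma=0 .
\end{equation}

\emph{Step 2: the low Fourier coefficients of $\sigma$.} For $g(u)=|1-u^k|^2$ the double sum in (\ref{change}) is $D_k(w)=2n-2\Re\Tr(U^{-k}U_w^k)$. We have $D_0=0$ and
\[
D_{k+1}(w)-D_k(w)=2\Re\big[(1-w)h_k(w)\big],\qquad h_k(w)=v^\dagger U_w^kU^{-k}v .
\]
Here $h_k$ is a polynomial with $|h_k|\le1$ in the closed disc. With $I$ oriented counterclockwise,
\[
\int_I\frac{D_{k+1}-D_k}{|1-w|^2}\,dm=\frac1\pi\Im\int_I\frac{h_k(w)}{w-1}\,dw .
\]
Deform $I$, keeping its endpoints, into the arc $w=1+2\sin(\gamma/2)e^{i\phi}$ with $|\phi-\pi|\le(\pi-\gamma)/2$. This arc lies in the closed disc, and on it $dw/(w-1)=i\,d\phi$. So the last expression equals
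\[
\frac1\pi\int\Re h_k\,d\phi\ \le\ \frac{\pi-\gamma}{\pi}=m(I).
\]
For the roots of unity, $U^{-j}v$ is orthogonal to $v$ for $1\le j\le n-1$. Then $h_k\equiv1$ for $0\le k\le n-1$, and equality holds. Summing over $k$ gives $\int|1-u^k|^2d\sigma\le0$ for $1\le k\le n$. With (\ref{mass}) this means
\begin{equation}\label{fourier}
\int\Re(u^k)\,d\sigma\ge0,\qquad 0\le k\le n .
\end{equation}

\emph{Step 3: interpolation.} This step follows the pattern of linear programming bounds such as those in \cite{CK}. Where $\Re(u^n)<\cos\gamma$ we have $\nu_0=1\ge\nu$, and elsewhere $\nu_0=0\le\nu$. So $(\Re(u^n)-\cos\gamma)\,d\sigma$ is a positive measure. Consider the identity
\[
(1-2r^n\cos\gamma+r^{2n})\,\Pc_r(u)=(1-r^2)\Big|\sum_{k=0}^{n-1}r^ku^k\Big|^2+2r^n\,\Pc_r(u)\big(\Re(u^n)-\cos\gamma\big).
\]
The first term on the right is a combination of the functions $\Re(u^k)$, $0\le k<n$, with positive coefficients. By (\ref{fourier}), both terms have non-negative integrals against $\sigma$. Thus $\int\Pc_r\,d\sigma\ge0$. Finally $r|1-u|^2\Pc_r(u)=1-r^2-(1-r)^2\Pc_r(u)$, so (\ref{mass}) gives
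\[
\int\Pc_r(\nu-\nu_0)\,dm=-\frac{(1-r)^2}{r}\int\Pc_r\,d\sigma\le0 .
\]
This proves the lemma. \hfill$\square$

\medskip
Now fix $c$ and let $I=\{X_0<c\}$. If $I$ is empty or has full measure, then $\int(c-X)_+dm\ge\int(c-X_0)_+dm$ is immediate, since $X$ and $X_0$ have the same mean. Otherwise $I$ is an arc as in Lemma 3. The event in (\ref{key}) does not depend on $r$, so we may integrate (\ref{key}) against $\eta$. This gives
\[
\int(c-X)_+\,dm\ \ge\ \int\mathbf 1_I(\Theta)\,(c-X)\,dm\ \ge\ c\,m(I)-\int_IX_0\,dm=\int(c-X_0)_+\,dm ,
\]
which is (\ref{cxpf}) in the periodic case.

The bound (\ref{bound}) follows from (\ref{Rblock}), (\ref{cxpf}) and the convexity of $e^{-x}$. Its right side is the picket fence value, by (\ref{period}) with $n=1$.

\subsection{Strictness and the case of equality}

Let $(\Lambda,\Lambda')$ be either $(\Sine_\beta,\Sine_{\beta'})$ with $\beta<\beta'$, or an arbitrary spectrum and the picket fence. Let $\eta\ne0$ be the measure occurring in (\ref{Rdef}) or (\ref{Rblock}), respectively. It has bounded support and a bounded density that is positive on an interval. We know that $X_\eta(\Lambda)\succeq X_\eta(\Lambda')$. For $X\ge0$ we have
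\[
\E e^{-X}=\int_0^\infty\E(c-X)_+\,e^{-c}\,dc .
\]
Equality of the two characteristic functions therefore forces equality of $\E(c-X_\eta)_+$ for all $c$, and so equality of the two laws of $X_\eta$. Suppose that these laws are equal.

Let $\Gamma(B)=\E\sum_{\lambda_j\in[0,1)}\sum_k\mathbf 1_B(\lambda_k-\lambda_j)$ be the pair measure of a spectrum, including the terms $k=j$. It is even. Put $G(y)=\int P_y\,d\Gamma\in(0,\infty]$. Stationarity and $P_y*P_{y'}=P_{y+y'}$ give $\E L_yL_{y'}=G(y+y')$. Hence
\[
G(y)=\E L_{y/2}^2,\qquad \E X_\eta^2=\iint G(y+y')\,\eta(dy)\,\eta(dy').
\]
By (\ref{cxpf}) and (\ref{Ly}) we have $G_\Lambda\ge G_{\Lambda'}$, and $G_{\Lambda'}$ is at most the Poisson value $1+1/(\pi y)$. So the common value of $\E X_\eta^2$ is finite, and $G_\Lambda=G_{\Lambda'}$ almost everywhere on an interval. The function $\pi G(y)/y=\int(x^2+y^2)^{-1}\Gamma(dx)$ is a Stieltjes transform in $y^2$. By analyticity and uniqueness, $G_\Lambda=G_{\Lambda'}$ everywhere and $\Gamma_\Lambda=\Gamma_{\Lambda'}$.

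If $\Lambda'$ is the picket fence, then $\Gamma_\Lambda=\sum_{k\in\mathbb Z}\delta_k$. So $\Lambda$ has no multiple levels, and all its level differences are integers. Every half-open unit interval then contains at most one level, and on average it contains one. It therefore contains exactly one almost surely. By stationarity $\Lambda$ is the picket fence, which completes the proof of Proposition 3.

For Proposition 1 it remains to show that the function $G_\beta$ of $\Sine_\beta$ determines $\beta\in(0,\infty)$. The endpoints $0$ and $\infty$ then follow by monotonicity. For $\Lambda_{\beta,n}$, formula (\ref{period}) and rotational invariance give
\[
G_{\beta,n}(y)=1+2\int e^{-2\pi y\tau}S_{\beta,n}(d\tau),\qquad S_{\beta,n}=\frac1{n^2}\sum_{k\ge1}\E|p_k|^2\,\delta_{k/n}.
\]
At $\beta=0$, the variable $L_{y/2}$ has mean one and is a sum of independent non-negative terms bounded uniformly in $n$. Its fourth moment is thus bounded in $n$, and by (\ref{Ly}) the same holds for every $\beta$. Hence $G_{\beta,n}(y)\to G_\beta(y)$ for all $y>0$. By the continuity theorem for Laplace transforms, $S_{\beta,n}$ converges vaguely on $[0,\infty)$ to a measure $S_\beta$ determined by $G_\beta$.

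Jiang and Matsumoto \cite[Theorem 1]{JM} proved bounds which imply, for $1\le k\le n$,
\[
(1-\epsilon)^k\le\frac{\beta}{2k}\,\E|p_k|^2\le(1+\epsilon)^k
\qquad\text{whenever}\quad \epsilon:=\frac{|2/\beta-1|}{n-k+2/\beta}\le1 .
\]
Summing over $k\le\tau n$ gives $S_\beta([0,\tau])=\beta^{-1}\tau^2(1+O(\tau))$ as $\tau\to0$. So $G_\beta$ determines $\beta$, and Proposition 1 is proved.

\section{Appendices}

\subsection{Appendix A}

We extend (\ref{cxpf}) from periodic to arbitrary spectra. Put $f=\int P_y\,\eta(dy)$, so that $f$ is integrable and $X_\eta(\Lambda)=\sum_jf(\lambda_j)$.

Take positive integers $\ell$ and $J$, and put $n=J\ell$. Let $\Lambda^{(1)},\dots,\Lambda^{(J)}$ be independent copies of $\Lambda$. Keep the levels of $\Lambda^{(i)}$ that lie in $B_i=[(i-1)\ell,i\ell)$, and let $T$ be the total number kept. Repeat these levels with period $n$ to obtain a set $\tilde\Lambda$. Then add or delete $|T-n|$ levels per period to obtain a set $\Lambda^*$ with exactly $n$ levels per period. Section \ref{sec:pf} applies to every realization of $\Lambda^*$ and gives
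\[
\frac1n\int_0^n\big(c-X_\eta(\Lambda^*-x)\big)_+\,dx\ \ge\ \E\big(c-X_\eta(\Sine_\infty)\big)_+ .
\]
Replacing $\Lambda^*$ by $\tilde\Lambda$ changes the left side by at most $\|f\|_1|T-n|/n$. The sets $\tilde\Lambda$ and $\Lambda^{(i)}$ agree on $B_i$, and both have Lebesgue measure as their mean. So for $x\in B_i$,
\[
\E\big|X_\eta(\tilde\Lambda-x)-X_\eta(\Lambda^{(i)}-x)\big|\le2\int_{\mathbb R\setminus B_i}f(\lambda-x)\,d\lambda .
\]
Averaging over $x$ and using stationarity, we find
\[
\E\big(c-X_\eta(\Lambda)\big)_+\ge\E\big(c-X_\eta(\Sine_\infty)\big)_+-\|f\|_1\frac{\E|T-n|}{n}-2\int f(s)\min\Big(1,\frac{|s|}{\ell}\Big)ds .
\]
The first error vanishes as $J\to\infty$, by the law of large numbers in $L^1$. The second then vanishes as $\ell\to\infty$. Both variables have mean $\int f$, so (\ref{cxpf}) follows.

\subsection{Appendix B}

Let the amplitudes be real, let $\alpha>0$, and put $h(x)=x^2/(x^2+\alpha^2)^2$. Then
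\[
\E(\Re\K_{ab})^2=\int h,\qquad
\E(\Re\K_{ab})^4=3\,\mathrm{Var}\sum_jh(\lambda_j)+3\Big(\int h\Big)^2+6\int h^2 .
\]
Only the variance term depends on the spectrum. The Fourier transform of $h$ is $\frac{\pi}{2\alpha}(1-\alpha|\xi|)e^{-\alpha|\xi|}$.

Take $\alpha=1/\pi$ and the spectrum $\{0,d\}+2\mathbb Z$ with a uniform random shift. Parseval's identity gives
\[
\mathrm{Var}\sum_jh(\lambda_j)=\frac{\pi^4}{2}\sum_{k\ge1}(k-1)^2e^{-2k}\cos^2\frac{\pi kd}{2}.
\]
For the picket fence, $d=1$, the sum over $k$ exceeds $e^{-4}>0.018$. For $d=1/2$ the terms $k=1,2$ vanish, and the sum is at most $2e^{-6}+\sum_{k\ge4}(k-1)^2e^{-2k}<0.01$. So $\Re\K_{ab}$ has the same second moment for the two spectra, and a strictly smaller fourth moment for $d=1/2$. Its distribution is symmetric. Hence for $d=1/2$ its characteristic function lies strictly below that of the picket fence at all sufficiently small nonzero arguments.

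\end{document}
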